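# Sharp Sparsity Exponents for Topological Masking on Grids with Non-Negative Graph Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features approximate each entry of a topological mask to small additive error with $O(1)$ nonzeros per token. Because attention is normalised, this does not control its output. We determine how many nonzeros non-negative features need in order to control the output on every input, when the $N$ tokens form a $d$-dimensional grid. For any fixed error in $(0,1/2)$, the answer is $\Theta(N^{3/2-1/(2d)})$ for regularised Laplacian masks with $d\ge2$, which is $\Theta(N^{5/4})$ for images. For heat masks it is $\Theta(N^{3/2})$, even on a path. Up to one logarithm, the first lower bound already holds for binary attention scores with at most two active keys. In low dimensions ($d=2,3$ and $d=1,2$ respectively), the exponents persist for signed floating-point features with polylogarithmic mantissa length, even if they are random and succeed only with constant probability on each input.

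## 1 Introduction

Topological masking gives a transformer information about a graph by multiplying its attention scores by a graph-dependent matrix (Choromanski et al., 2022). Reid et al. (2024) take this matrix to be a power series in a weighted adjacency matrix. They approximate it by dot products of *graph random features* (GRFs; Choromanski, 2023). Masked linear attention then runs in time proportional to the number of nonzero feature entries. Their concentration bound shows that $O(N)$ entries suffice for a fixed additive error in each mask entry, with high probability.

**From masks to outputs.** Suppose that a query matches only two keys, both far away. Both mask entries are tiny, so an additive guarantee says nothing about them. After normalisation, however, their ratio decides the output, and exact masked attention returns essentially the value of the nearer key. We ask: *how sparse can graph features be if they must reproduce the output of masked attention?*

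**Grids.** We study grids, on which Reid et al. run their image and time complexity experiments. Graph distance presents no obstacle there. The mask $\rho^{\mathrm{dist}(x,z)}$ has exact non-negative features of size $O(N\log^dN)$, obtained by recursively halving each axis and taking tensor products. Power series masks behave differently, because summing over walks makes their level sets round. On a grid of side $L$, each curved direction of the log-mask turns out to cost a factor $\sqrt L$ per token.

**Contributions.** Fix an output error in $(0,1/2)$.

1. We find, up to constants, the least size of non-negative features that are accurate on all inputs. It is $N^{3/2-1/(2d)}$ for regularised Laplacian masks ($d\ge2$) and $N^{3/2}$ for heat masks (Thm. 3.6). The lower bounds allow any feature dimension and any preprocessing. The upper bounds are deterministic constructions.
2. For $d\ge2$, selecting the nearer of two equally scored keys already forces the first exponent on non-negative features (Thm. 3.3, Cor. 3.4). The argument also covers truncated series with near-geometric coefficients.
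3. Signs and randomisation do not improve the exponents for floating-point features with polylogarithmic mantissa length. We prove this for regularised Laplacians with $d=2,3$ and heat masks with $d=1,2$, with arbitrary non-negative scores (Thm. 3.7).

To our knowledge, these are the first polynomially superlinear lower bounds for features of these masks. They concern features, not all masking algorithms. The hard inputs attend only to distant tokens, so the results do not conflict with the additive bound or the experiments of Reid et al.

## 2 Preliminaries

**Masks.** The nodes are $\{1,\dots,L\}^d$, with $d$ fixed and $N=L^d$. Let $\mathbf W=\mathbf I-\mathbf L/(2d)$, where $\mathbf L$ is the grid Laplacian. This is the simple random walk, with steps off the grid replaced by loops. A mask is a series $\mathbf M=\sum_k\alpha_k\mathbf W^k$. Our main examples are the *regularised Laplacian* and *heat* masks,
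$$(\mathbf I-\rho\mathbf W)^{-\nu}\quad(0<\rho<1,\ \nu>0),\qquad \exp(\tau\mathbf W)\quad(\tau>0).$$
For a small enough halting probability, and counting loops with multiplicity, both satisfy the hypothesis of Reid et al.'s Theorem 3.1 uniformly in $N$.

Constants $c,C$ and implicit constants may depend on $d$, the mask parameters and the error $\varepsilon$. We take $L$ large. The notation $\asymp$ means equality up to constant factors.

**Graph features.** Features are matrices $\mathbf U,\mathbf V$ with one row per node and any common number of columns. They define the mask $\widehat{\mathbf M}=\mathbf U\mathbf V^\top$. This includes symmetric and asymmetric GRFs. Their *size* $S$ is their total number of nonzero entries. They have *cancellation* $\kappa\ge1$ if
$$\sum_h|U_{xh}V_{zh}|\le\kappa\,|\widehat M_{xz}|\quad\text{for all }x,z.$$
Non-negative features have $\kappa=1$.

**Faithful masking.** Given scores $A_{xz}\ge0$ and values $v_z\in[0,1]$, the output at query $x$ is
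$$\frac{\sum_zM_{xz}A_{xz}v_z}{\sum_zM_{xz}A_{xz}}.\tag{1}$$
Scalar ReLU linear attention can produce any one row of scores. Features are *$\varepsilon$-faithful* if, whenever (1) is defined, it remains defined with $\widehat{\mathbf M}$ in place of $\mathbf M$ and changes by at most $\varepsilon$. They are *$\varepsilon$-faithful on two keys* if this holds when one or two scores equal $1$ and the rest are $0$.

**Remark 2.1.** If $e^{-\delta}\le\widehat M_{xz}/M_{xz}\le e^\delta$ everywhere, the output changes by at most $e^{2\delta}-1$.

For a converse, give distinct keys $z,z'$ the scores $1/M_{xz},1/M_{xz'}$ and the values $1,0$, with all other scores zero. Call this the *balanced test*. Its exact output is $1/2$. Passing it with error $\varepsilon<1/2$ forces $\widehat M_{xz}/M_{xz}$ and $\widehat M_{xz'}/M_{xz'}$ to be nonzero and within a factor $\frac{1+2\varepsilon}{1-2\varepsilon}$ of each other. Balanced tests can have exponentially large score ratios.

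**Fourier decay.** We use the following theorem of Littman (1963). Let $\sigma$ be a measure with smooth, compactly supported density on a smooth hypersurface that has at least $q$ nonzero principal curvatures at every point. Then
$$|\widehat\sigma(\xi)|\le C(1+|\xi|)^{-q/2}.\tag{2}$$

**Outline.** Sec. 3.1 describes how the masks decay. Sec. 3.2 treats two keys, Sec. 3.3 treats general inputs, and Sec. 3.4 gives the matching algorithm. App. A contains the longer proofs and App. B discusses earlier work.

## 3 The cost of faithful masking

### 3.1 Power series masks are curved

Write $K(u)=\sum_k\alpha_kp_k(u)$, where $p_k$ is the $k$-step law of the simple random walk on $\mathbb Z^d$. Call a norm *curved* if it is smooth away from $0$ and its Hessian has rank $d-1$ there. Its unit sphere then has $d-1$ nonzero principal curvatures. The *centre* of the grid consists of the nodes at distance at least $L/4$ from its boundary.

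**Lemma 3.1 (Mask asymptotics).**

*(a) For the regularised Laplacian, $\psi(u)=\max\{\theta\cdot u:\sum_i\cosh\theta_i\le d/\rho\}$ is a curved norm. There is a continuous positive function $H$ such that, uniformly as $|u|\to\infty$,*
$$K(u)=(1+o(1))\,H(u/|u|)\,|u|^{\nu-(d+1)/2}e^{-\psi(u)}.$$

*(b) For the heat mask, $K(u)=\prod_iI_{|u_i|}(\tau/d)$, where $I_n(y)=\frac{(y/2)^n}{n!}\big(1+O(\frac1{n+1})\big)$ for fixed $y$.*

*(c) For both masks, $M_{xz}=(1+o(1))K(z-x)$ when $x,z$ lie in the centre and $|z-x|\le cL$.*

Part (a) is the classical Ornstein–Zernike decay (Ney and Spitzer, 1966; Michta and Slade, 2022). App. A.1 derives the uniform version we need.

### 3.2 Selecting the nearer of two keys

In this section $d\ge2$ and $\psi$ is any curved norm. We first show that few pairs can nearly attain the largest distance between two sets.

**Lemma 3.2 (Nearly farthest pairs).** *Let $X,Z\subset\mathbb Z^d$ be finite, with $\psi(z-x)\le r$ on $X\times Z$. For $t\ge1$, the number of pairs with $\psi(z-x)>r-t$ is at most*
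$$C\,t^{(d+1)/2}(r+t)^{(d-1)/2}\sqrt{|X||Z|}.$$

*Proof sketch.* We count the pairs by convolving with the indicator of a thin shell. No pair lies beyond the shell, so we may alter the indicator there to cancel its low frequencies. Curvature controls the high frequencies. App. A.2 gives the proof.

The next theorem assumes only that mask entries fall off with distance. It does not prescribe their values.

**Theorem 3.3 (The cost of preferring nearer keys).** *Let $\Lambda$ be a lattice cube of side $R\ge2$, and let $w\ge1$. Suppose that non-negative features on $\Lambda$ give a matrix $\mathbf P=\mathbf U\mathbf V^\top$ with positive entries. Suppose also that, for every integer $j\ge1$,*
$$\psi(z'-x)\ge\psi(z-x)+jw\quad\Longrightarrow\quad P_{xz'}\le e^{-j}P_{xz}.\tag{3}$$
*Then $S\ge c\,R^d(R/w)^{(d-1)/2}/\log R$.*

*Proof.* We bound the contribution of each column $h$ to the identity
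$$R^{2d}=\sum_h\sum_{x,z}\frac{U_{xh}V_{zh}}{P_{xz}}.\tag{4}$$
Fix $h$, and let $X,Z$ be its supports in $\mathbf U,\mathbf V$. Order $Z$ by decreasing $V_{zh}$, breaking ties arbitrarily. Define
$$F(x,z)=\max_{z'\preceq z}\psi(z'-x),\qquad D(x,z)=F(x,z)-\psi(z-x)\ge0.$$
If $D(x,z)\ge jw$ with $j\ge1$, and $z'$ attains the maximum, then
$$U_{xh}V_{zh}\le U_{xh}V_{z'h}\le P_{xz'}\le e^{-j}P_{xz}.$$
Every summand of (4) is also at most $1$. So column $h$ contributes at most $\sum_{j\ge0}e^{-j}n((j+1)w)$, where $n(t)$ counts the pairs in $X\times Z$ with $D<t$. We claim that
$$n(t)\le C\,t^{(d-1)/2}R^{(d+1)/2}(\log R)(|X|+|Z|)\qquad(t\ge1).\tag{5}$$

For $t\ge R$, this follows from $|X||Z|\le R^d|X|$. For $t<R$, assign each counted pair to the least positive multiple $r$ of $t$ with $F(x,z)\le r$. The pair then satisfies $\psi(z-x)>r-2t$. Only $O(R/t)$ values of $r$ occur.

Fix $r$. For each $x$, the set $\{z:F(x,z)\le r\}$ is a prefix of the ordered set $Z$. Split it into $O(\log R)$ dyadic intervals. For each dyadic interval $Z'$, let $X'$ be the set of $x$ that use it. Then $\psi(z-x)\le r$ on $X'\times Z'$, and
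$$\sum_{Z'}(|X'|+|Z'|)\le C(\log R)(|X|+|Z|).$$
Apply Lemma 3.2 with width $2t$ to each $X'\times Z'$. At most $Ct^{(d+1)/2}R^{(d-1)/2}(\log R)(|X|+|Z|)$ pairs are assigned to $r$. Summing over $r$ proves (5).

Summing (5) over $j$ and $h$ gives $R^{2d}\le Cw^{(d-1)/2}R^{(d+1)/2}(\log R)\,S$. ∎

**Corollary 3.4 (Two-key lower bounds).** *Let $d\ge2$ and $\varepsilon<1/2$. Consider features with cancellation $\kappa$ that are $\varepsilon$-faithful on two keys.*

*(a) For the regularised Laplacian,*
$$S\ge\frac{c\,N^{3/2-1/(2d)}}{\log N\,\log^{(d-1)/2}(2\kappa)}.$$

*(b) Fix $0<\rho<1$ and $\gamma\ge0$. Suppose instead that $0\le\alpha_k\le(k+2)^\gamma\rho^k$ for all $k$, and that $\alpha_k\ge(k+2)^{-\gamma}\rho^k$ for $k\le k_{\max}$. If $R_0=\min(k_{\max},L)$ is large enough, then*
$$S\ge\frac{c\,N\,R_0^{(d-1)/2}}{\log^{(d+1)/2}R_0\,\log^{(d-1)/2}(2\kappa)}.$$

The proof is in App. A.3. On an image, part (b) says that the number of nonzeros per token must grow nearly as the square root of the mask's range.

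### 3.3 Exact orders for general inputs

Let $q$ be the number of curved directions of the log-mask: $q=d-1$ for the regularised Laplacian, and $q=d$ for the heat mask. Assume $q\ge1$. The logarithm of the magnitude of a single feature product has the form $a(x)+b(z)$. The next lemma limits how often such a sum can track a curved function.

**Lemma 3.5 (Separable approximations).** *Let $\varphi$ be smooth near $v_0\in\mathbb R^d$, with Hessian of rank at least $q$ at $v_0$. There is $\delta_0>0$ such that the following holds for large $R$ and all $t\ge1$. Let $X,Z\subset\mathbb Z^d$ satisfy $|(z-x)/R-v_0|\le\delta_0$ on $X\times Z$. For arbitrary real functions $a,b$, put*
$$g(x,z)=a(x)+b(z)-R\,\varphi((z-x)/R).$$

*(i) If $g\ge-t$ on $X\times Z$, at most $CR^d(t/R)^{q/2}\sqrt{|X||Z|}$ pairs have $|g|\le t$.*

*(ii) If $q\le2$, the same bound multiplied by $\log R$ holds without the assumption $g\ge-t$.*

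**Theorem 3.6 (Optimal size).** *Fix $0<\varepsilon<1/2$ and either mask, with $q\ge1$. There are non-negative $\varepsilon$-faithful features with $O(L^{q/2})$ nonzeros per row. Any $\varepsilon$-faithful features with cancellation $\kappa$ satisfy*
$$S\ge c\,N\big(L/\log(2\kappa)\big)^{q/2}.$$
*The optimal non-negative size is therefore $\Theta(NL^{q/2})$.*

*Proof sketch.* By Remark 2.1, faithful features approximate every entry up to a constant factor and a row scaling. No feature product can greatly exceed the mask, so Lemma 3.5(i) limits the number of entries each column serves. Apps. A.4–A.6 give the proofs.

GRFs are random and may fail on some inputs. Projecting them to lower dimension also introduces signs. The next result allows both. An *$m$-bit float* is a number $i\,2^e$ with $i,e\in\mathbb Z$ and $|i|<2^m$. Dot products are evaluated exactly, with no limit on cancellation.

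**Theorem 3.7 (Random signed features).** *Fix $\varepsilon<1/2$ and either mask, with $q\in\{1,2\}$. Let random features with $m$-bit float entries be drawn independently of the input. Suppose that, for each input and query, the output has error at most $\varepsilon$ with probability at least $p$. Then*
$$\mathbb E\,S\ge\frac{c\,p\,NL^{q/2}}{(m+\log N)^{q/2}\log N}.$$
*For random non-negative real features, the bound holds with $m=0$.*

The proof is in App. A.5. Rounding the non-negative features of Thm. 3.6 to constant mantissa length shows that the exponent is attained.

### 3.4 Algorithm and intuitive picture

GRFs connect two tokens when their walks meet. With geometric halting, connecting opposite corners of the grid with constant probability takes $e^{\Omega(L)}$ walkers. Our features connect two tokens when they lie in a common *tube*. Along a tube of length about $s$ and width about $\sqrt s$, the norm $\psi$ is almost linear, so $e^{-\psi(z-x)}$ almost factorises. At scale $s$, each token needs about $s^{(d-1)/2}$ tubes to cover all directions.

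**Algorithm 1: tube features for the regularised Laplacian.**

*Input:* a lattice cube whose side is a power of two, and a small $\delta>0$.

*Output:* non-negative features approximating $K(z-x)$ on that cube.

1. Start with the cube paired with itself. Call a pair of dyadic cubes of side $s$ *final* if $s=1$ or their centres are at least $s/\delta$ apart. Recursively replace every other pair by all pairs of its children.
2. Give each final pair with $s=1$ a column storing its exact entry.
3. Consider any other final pair $(Q,Q')$, with centres $o,o'$. Relabel the axes so that $|o'_d-o_d|$ is the largest coordinate difference. Write $y=(\bar y,y_d)$ and $\lambda(y)=(y_d-o_d)/(o'_d-o_d)$. For $p,p'\in\delta\sqrt s\,\mathbb Z^{d-1}$, define the tube
$$T_{p,p'}=\{y:\|\bar y-(1-\lambda(y))p-\lambda(y)p'\|_\infty\le\sqrt s\}.$$
4. Give one column to each tube that meets both cubes. Set $\theta=\nabla\psi(p'-p,\,o'_d-o_d)$. Let $B$ be the value of $H(u/|u|)|u|^{\nu-(d+1)/2}$ at $u=o'-o$. The column's nonzero entries are
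$$U_x=B(\delta/2)^{2(d-1)}e^{\theta\cdot x}\quad(x\in Q\cap T_{p,p'}),\qquad V_z=e^{-\theta\cdot z}\quad(z\in Q'\cap T_{p,p'}).$$

App. A.6 analyses the algorithm, treats the heat mask and accounts for the grid boundary.

## 4 Conclusion

For non-negative features on grids, passing from additive mask accuracy to accurate outputs on all inputs has a polynomial cost. We have determined it up to constants for heat masks and, when $d\ge2$, for regularised Laplacians. Our bounds leave open signed real features with neither a precision limit nor a cancellation limit. They also leave open the sharp exponent under constant failure probability when $q\ge3$, and products of more than two factors.

## A Proofs

### A.1 Proof of Lemma 3.1

The generating function $\sum_nI_n(y)e^{n\theta}=e^{y\cosh\theta}$ and the power series of the Bessel function $I_n$ give (b).

**Part (a).** Put $\beta=d/\rho>d$. The body $\{\sum_i\cosh\theta_i\le\beta\}$ is symmetric and has smooth, positively curved boundary. Its support function $\psi$ is therefore a curved norm. The Gamma integral and (b) give
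$$K(u)=\frac{\beta^\nu}{\Gamma(\nu)}\int_0^\infty y^{\nu-1}e^{-\beta y}\prod_iI_{u_i}(y)\,dy.$$

Let $E(n,y)=\min_\theta(y\cosh\theta-n\theta)$. The generating function gives $I_n(y)\le e^{E(n,y)}$. The standard expansions (DLMF 10.41.3 for large $|n|$, and 10.40.1 for bounded $n$) give
$$I_n(y)=(1+o(1))(2\pi)^{-1/2}(n^2+y^2)^{-1/4}e^{E(n,y)}\tag{6}$$
as $y\to\infty$, uniformly in $n$. Define
$$G(u,y)=\beta y-\sum_iE(u_i,y)=\max_\theta\Big[\theta\cdot u-y\Big(\sum_i\cosh\theta_i-\beta\Big)\Big].$$
This function is homogeneous of degree one, and $\min_yG(u,y)=\psi(u)$ by Lagrange duality. For $u\ne0$,
$$\partial_yG=\beta-\sum_i\sqrt{1+u_i^2/y^2}$$
increases from $-\infty$ to $\beta-d>0$, and $\partial_y^2G>0$. So the minimiser is unique, nondegenerate and continuous in $u$.

Substitute $u=|u|\omega$ and $y=|u|y'$. As $\omega$ ranges over the unit sphere, the minimising $y'$ stays in a compact subset of $(0,\infty)$. Outside a small fixed neighbourhood of the minimiser, convexity and $I_n\le e^E$ bound the integral by $Ce^{-\psi(u)-c|u|}$. Inside it, use (6) and Laplace's method, uniformly in $\omega$. The substitution contributes $|u|^\nu$, the Bessel prefactors contribute $|u|^{-d/2}$, and the Gaussian integral contributes $|u|^{-1/2}$. The remaining factor is continuous and positive in $\omega$.

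**Part (c).** Walks from the centre with fewer than $L/4$ steps do not meet the boundary. Hence $|M_{xz}-K(z-x)|\le\sum_{k\ge L/4}\alpha_k$. For any fixed $J>0$ and large $L$,
$$\sum_{k\ge JL}\alpha_k\le e^{-cJL\ell},\qquad K(u)\ge e^{-C(1+|u|)\ell}\quad(\|u\|_\infty\le L),\tag{7}$$
where $\ell=1$ for the regularised Laplacian, $\ell=\log L$ for the heat mask, and $c,C$ do not depend on $J$. Taking $J=1/4$ proves (c). ∎

### A.2 Proof of Lemma 3.2

Replace each lattice point by its unit cube. Distances change by $O(1)$. After increasing $r$ and $t$ by constants, it suffices to prove the statement for bounded measurable sets, with volume in place of cardinality.

If $r\le2t$, Young's inequality gives the bound $Ct^d\sqrt{|X||Z|}$, which suffices. Otherwise define
$$T(u)=-\sum_{j=0}^d(-1)^j\binom dj\,\mathbb I[\psi(u)\le r-t+jt].$$
This function is $0$ for $\psi(u)\le r-t$ and $1$ for $r-t<\psi(u)\le r$. By Plancherel's theorem, the volume we must bound is
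$$\iint_{X\times Z}T(z-x)\,dx\,dz\le\|\widehat T\|_\infty\sqrt{|X||Z|}.$$

Fix $\xi$ and let $f(s)=\int_{\psi(u)\le s}e^{-i\xi\cdot u}du$. Up to sign, $\widehat T(\xi)$ is the $d$th finite difference of $f$ with step $t$, taken at points $s\asymp r$. In polar coordinates,
$$f'(s)=s^{d-1}\widehat\sigma(s\xi),$$
where $\sigma$ has smooth density on $\{\psi=1\}$. Applying (2) to $\sigma$ multiplied by monomials gives
$$|\partial_s^j\widehat\sigma(s\xi)|\le C|\xi|^j(1+s|\xi|)^{-(d-1)/2}\qquad(0\le j<d).$$

If $|\xi|\ge1/t$, then
$$|\widehat T(\xi)|\le Ct\sup|f'|\le Ct\,r^{d-1}(r/t)^{-(d-1)/2}.$$
If $|\xi|\le1/t$, the Leibniz rule gives $|f^{(d)}(s)|\le C(1+s|\xi|)^{(d-1)/2}$, so
$$|\widehat T(\xi)|\le t^d\sup|f^{(d)}|\le Ct^d(r/t)^{(d-1)/2}.$$
Both bounds equal $Ct^{(d+1)/2}r^{(d-1)/2}$. ∎

### A.3 Proof of Corollary 3.4

Put $\eta=(1/2-\varepsilon)/2$. Suppose that a cube $\Lambda$ has $M_{xz}>0$ throughout and that, for some $w_0\ge1$,
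$$\psi(z'-x)\ge\psi(z-x)+w_0\quad\Longrightarrow\quad M_{xz'}\le\eta M_{xz}.\tag{8}$$
We first deduce the hypothesis of Thm. 3.3.

Inputs with one active key force $\widehat M_{xz}\ne0$. For a triple satisfying the premise of (8), activate $z,z'$ with values $1,0$. The exact output is at least $1-\eta$, so the approximate output $o$ lies in $[1/2+\eta,\,3/2]$. Thus
$$|\widehat M_{xz'}/\widehat M_{xz}|=|1/o-1|\le\vartheta$$
for a constant $\vartheta<1$.

Along a lattice path from $z$ to $z'$ in $\Lambda$, the function $\psi(\cdot-x)$ changes by at most a constant $C_0$ per step. Suppose that its total increase is at least $i(w_0+C_0)$. We can choose $i-1$ intermediate points with successive increases in $[w_0,w_0+C_0]$, leaving a last increase of at least $w_0$. Therefore $|\widehat M_{xz'}|\le\vartheta^i|\widehat M_{xz}|$.

Now take $\mathbf P=|\mathbf U||\mathbf V|^\top$, with entrywise absolute values. It satisfies $|\widehat M_{xz}|\le P_{xz}\le\kappa|\widehat M_{xz}|$. Hence (3) holds with
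$$w=(w_0+C_0)\left\lceil\frac{\log(e\kappa)}{\log(1/\vartheta)}\right\rceil=O(w_0\log(2\kappa)).$$

**Part (a).** On a central cube of side $cL$, Lemma 3.1 gives
$$M_{xz}\asymp(1+\psi(z-x))^{\nu-(d+1)/2}e^{-\psi(z-x)}.$$
Increasing the distance by $t$ multiplies this by at most $(1+t)^Ce^{-t}$. So (8) holds with $w_0=O(1)$, and Thm. 3.3 applies.

**Part (b).** Let $R=\lfloor c_1R_0\rfloor$ and consider any central cube of side $R$. Put $K_1=\sum_k\rho^kp_k$. By Lemma 3.1(a), $K_1(z-x)=e^{-\psi(z-x)+O(\log R)}$ on the cube. Choose $k_0=\lceil C_1R\rceil$, with $C_1$ so large that, throughout the cube,
$$\sum_{k>k_0}(k+2)^\gamma\rho^k\le K_1(z-x)/2.$$
Then choose $c_1$ so small that $k_0<\min(k_{\max},L/4)$.

For $k\le k_0$, we have $(\mathbf W^k)_{xz}=p_k(z-x)$, and $\alpha_k$ is within a factor $R^{O(1)}$ of $\rho^k$. It follows that $M_{xz}=e^{-\psi(z-x)+O(\log R)}$. So (8) holds with $w_0=O(\log R)$. Apply Thm. 3.3 to $\Omega(N/R^d)$ disjoint central cubes. They use disjoint feature rows, so their sizes add. ∎

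### A.4 Proof of Lemma 3.5

Choose a smooth cutoff $\chi$, equal to $1$ within distance $2\delta_0$ of $v_0$ and compactly supported where the Hessian of $\varphi$ has rank at least $q$. Applying (2) to the graph of $\varphi$ gives
$$\sup_\xi\Big|\int\chi(v)e^{-i(\mu\varphi(v)+\xi\cdot v)}dv\Big|\le C(1+|\mu|)^{-q/2}.\tag{9}$$

Replace points by unit cubes, and extend $a,b$ to be constant on them. This changes $g$ by $O(1)$, which we absorb into $t$.

For $f\in C_c^\infty(\mathbb R)$, write $f(g/t)=\frac1{2\pi}\int\widehat f(\mu)e^{i\mu g/t}d\mu$. The factors involving $a(x)$ and $b(z)$ have modulus one. What remains is convolution with $\chi(u/R)e^{-i\mu(R/t)\varphi(u/R)}$. Plancherel's theorem and (9) yield
$$\Big|\iint_{X\times Z}f(g/t)\Big|\le CR^d\sqrt{|X||Z|}\int|\widehat f(\mu)|\,(1+|\mu|R/t)^{-q/2}d\mu.\tag{10}$$

For (ii), take $f\ge0$ with $f\ge1$ on $[-1,1]$. The last integral is $O((t/R)^{1/2})$ for $q=1$ and $O((t/R)\log R)$ for $q=2$.

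For (i), add to this $f$ a smooth function supported in $(-3,-2)$, chosen so that the moments of orders $0,\dots,q-1$ of the sum vanish. Since $g/t\ge-1$, the left side of (10) is unchanged. Now $|\widehat f(\mu)|=O(|\mu|^q)$ near zero, so the last integral is $O((t/R)^{q/2})$. ∎

### A.5 Lower bounds in Theorems 3.6 and 3.7

Let $\varphi=\psi$ for the regularised Laplacian, and $\varphi(v)=\sum_iv_i\log v_i$ for the heat mask. At $v_0=(1,\dots,1)$, the Hessian has rank $q$. Take $R=\lfloor cL\rfloor$ and central cubes $\Lambda_1$ and $\Lambda_2=\Lambda_1+Rv_0$ of side $\asymp R$, small enough for Lemma 3.5. Lemma 3.1 and Stirling's formula give, on $\Lambda_1\times\Lambda_2$,
$$-\log M_{xz}=R\varphi((z-x)/R)+a_0(x)+b_0(z)+O(1)\tag{11}$$
for some functions $a_0,b_0$.

**Theorem 3.6.** Rescaling rows of $\mathbf U$ and $\mathbf V$ changes neither size nor cancellation. By Remark 2.1 and (11), we may assume that $|\widehat M_{xz}|\asymp e^{-R\varphi((z-x)/R)}$. On the supports $X_h\subset\Lambda_1$ and $Z_h\subset\Lambda_2$ of column $h$, set
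$$g_h(x,z)=-\log|U_{xh}|-\log|V_{zh}|-R\varphi((z-x)/R).$$
Put $g_h=\infty$ elsewhere. Every pair satisfies $c\le\sum_he^{-g_h}\le C\kappa$. In particular, $g_h\ge-t$ for some $t\ge1$ with $t=O(\log(2\kappa))$. Lemma 3.5(i) now gives
$$cR^{2d}\le\sum_h\sum_{x,z}\min(1,e^{-g_h})\le\sum_h\sum_{j\ge1}e^{-(j-1)}\,\#\{|g_h|\le jt\}\le CR^d(t/R)^{q/2}S.$$
Rearranging proves the lower bound. ∎

**Theorem 3.7.** We first show that a nonzero sum $\Sigma$ of $s$ products of two $m$-bit floats contains a term whose magnitude lies in
$$\big[\,|\Sigma|/(2s),\ 2^{2m+1}|\Sigma|\,\big].\tag{12}$$
Suppose not. The terms below this interval have total magnitude less than $|\Sigma|/2$. Each term above it is an integer multiple of a power of two exceeding $2|\Sigma|$. Their sum is therefore zero or has magnitude greater than $2|\Sigma|$. In neither case can all the terms sum to $\Sigma$. For non-negative real terms, the largest term satisfies (12) with $m=0$.

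Now fix a realisation of the features. For each $x\in\Lambda_1$, choose the $z'\in\Lambda_2$ that passes the balanced test with the most $z\in\Lambda_2$. Call those pairs $(x,z)$ *good*. By averaging, the expected number of good pairs is at least
$$p|\Lambda_1|(|\Lambda_2|-1)\ge cpR^{2d}.$$
Remark 2.1 gives numbers $c_x>0$ with $|\widehat M_{xz}|\asymp c_xM_{xz}$ on all good pairs.

Suppose that $S\le N^2$. By (12), each good pair has a column $h$ with
$$\big|\log|U_{xh}V_{zh}|-\log(c_xM_{xz})\big|\le C(m+\log N).$$
By (11), this is a condition $|g_h|\le t$ of the form in Lemma 3.5, with $t=O(m+\log N)$. Part (ii), summed over the columns, bounds the number of good pairs by $CR^d(t/R)^{q/2}(\log R)\,S$. This bound is trivial if $S>N^2$. Taking expectations completes the proof. ∎

### A.6 Upper bounds in Theorem 3.6

We first approximate $K(z-x)$ on a cube of side $O(L)$. Below, $o_\delta(1)$ tends to zero with $\delta$, uniformly in $L$.

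The final pairs of Algorithm 1 partition all pairs of points. Their centres are at distance $O(s/\delta)$, since their parents were not final. So each dyadic cube occurs in $O_\delta(1)$ final pairs. Pairs with $s=1$ are exact. Fix a final pair with $s>1$ and points $x\in Q$, $z\in Q'$.

**Regularised Laplacian.** We have $\lambda(x)=O(\delta)$ and $\lambda(z)=1+O(\delta)$. In each transverse coordinate, the map sending $(p_i,p'_i)$ to the positions of the tube's axis at heights $x_d,z_d$ is therefore a linear map $I+O(\delta)$.

The tube contains both points when each of these images lies in a specified square of side $2\sqrt s$. The preimage of that square lies between two squares of sides $2\sqrt s(1\pm O(\delta))$. It contains $(2/\delta)^2(1+O(\delta))$ parameter points. Hence $x$ and $z$ share
$$(2/\delta)^{2(d-1)}(1+O(\delta))$$
tubes.

Consider one such tube, with direction $e=(p'-p,\,o'_d-o_d)$. We have $|e|\ge cs/\delta$ and
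$$z-x=(1+O(\delta))e+\xi,\qquad|\xi|=O(\sqrt s).$$
Homogeneity of $\psi$ and Taylor's theorem give
$$\psi(z-x)=\theta\cdot(z-x)+O(|\xi|^2/|e|)=\theta\cdot(z-x)+O(\delta).$$
Also $|z-x|\ge c/\delta$, and $z-x$ differs from $o'-o$ by $O(\delta|o'-o|)$. Lemma 3.1(a) therefore gives $K(z-x)=(1+o_\delta(1))Be^{-\psi(z-x)}$. Summing over the shared tubes, the features return $(1+o_\delta(1))K(z-x)$.

For a tube meeting both cubes, inverting the same linear maps puts $p,p'$ within $O(s)$ of $\bar o,\bar o'$. This leaves $O_\delta(s^{(d-1)/2})$ choices of $p'$. Given $p'$ and a point $x\in Q$ in the tube, there are $O_\delta(1)$ choices of $p$. The count for $z\in Q'$ is symmetric. Summing over dyadic $s$ gives $O_\delta(L^{(d-1)/2})$ nonzeros per row, since $d\ge2$.

**Heat mask.** First take $d=1$. On a final pair with $s>1$, the sign of $z-x$ is constant and $n=|z-x|\ge s/(2\delta)$. Cut each interval into $O(\sqrt s)$ pieces of length at most $\sqrt s$.

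The second difference of $\log n!$ is $O(1/n)$. By Lemma 3.1(b), $\log K(z-x)$ is therefore within $O(\delta)$ of an affine function on each pair of pieces. One non-negative column represents the exponential of that function. Summing over scales gives $O_\delta(\sqrt L)$ nonzeros per row. For general $d$, take the tensor product over the axes. This gives $O_\delta(L^{d/2})$ nonzeros per row and relative error $O(\delta)$.

**The boundary.** Let $\pi$ fold $\mathbb Z^d$ onto the grid by reflecting each coordinate about $1/2$ and $L+1/2$. It maps the simple random walk to the chain $\mathbf W$, so
$$M_{xz}=\sum_{y:\,\pi(y)=z}K(y-x).$$
By (7), for a large constant $J$, the terms with $\|y-x\|_\infty\ge JL$ total $o(K(z-x))$.

Build the features above on a cube of side $O(L)$ containing all remaining $y$. Keep the query rows of the grid nodes, and add together the key rows with the same image under $\pi$. Each new key row combines $O(1)$ rows. The result is non-negative, has $O_\delta(L^{q/2})$ nonzeros per row, and has relative error $o_\delta(1)+o(1)$. For small $\delta$, Remark 2.1 makes it $\varepsilon$-faithful. ∎

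## B Extended discussion of related work

1. **Graph random features.** The masks, and their application through sparse features, are due to Reid et al. (2024). Their guarantee is additive and entrywise. Walk stitching (Choromanski et al., 2025) uses longer products of sparse matrices. Our bounds apply to it only when these are multiplied out into two feature matrices.

2. **Exact factorisations.** For $\nu=1$ and $d\ge2$, nested dissection (George, 1973) gives exact features of size $O(N^{2-1/d})$. Tubes reduce the cost per token to the square root of that, at the price of a small relative error. For heat masks in even dimension, splitting the axes into two groups gives exact features of size $O(N^{3/2})$. Thm. 3.6 shows that this order is optimal among non-negative faithful features. Kumar and Volk (2019) prove lower bounds for unrestricted exact factorisations, using specially constructed matrices.

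3. **Hub labels.** Shared feature coordinates resemble the hubs of Cohen et al. (2003). Kosowski et al. (2019) prove nearly quadratic total lower bounds for hub labels on specially constructed sparse graphs, and Wang (2026) studies Steiner hubs. These works concern graph distance, which is easy on a grid.

4. **Range searching and incidence bounds.** The exponent $(d-1)/2$ is familiar from approximate range searching with smooth convex ranges (Arya et al., 2009). Spectral lower bounds for range searching go back to Chazelle (1998). Lemma 3.5(ii) uses the Fourier method of Falconer (1985), and the dyadic splitting in Thm. 3.3 is the Rademacher–Menshov device. Steinerberger (2025) studies nearly antipodal pairs in the plane, a problem related to Lemma 3.2. Our lower bounds combine these ideas with a one-sided constraint that every column of a faithful non-negative factorisation must satisfy.

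5. **Fast kernel summation.** Step 1 of Algorithm 1 is a well-separated pair decomposition (Callahan and Kosaraju, 1995). The tubes have the parabolic scaling that Engquist and Ying (2007) use for oscillatory kernels. Engquist and Zhao (2018) prove rank lower bounds in that setting. A rank bound alone is at most $N$, so it does not give our superlinear bounds on the number of nonzeros.

6. **Lower bounds for linear attention.** Opazo (2026) uses short inputs to bound the query and key feature rank of non-negative kernel attention. Here the query and key features can be scalars, and the whole cost comes from the mask.
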